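# Sampling from Gibbs Distributions with Few Quantum Gradient Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum variance reduction samples from $\pi\propto e^{-f}$, $f=\frac1n\sum_i f_i$, by combining ordinary evaluations of $\nabla f_i$ with evaluations in superposition. We ask how many of the queries have to be quantum, and show that the two kinds trade multiplicatively. Suppose that $\pi$ satisfies a log-Sobolev inequality with condition number $\kappa$, and that $\nabla f$ is known at one central point. For every $1\le Q\le\kappa\sqrt d$, a high-accuracy sample can be drawn with $\tilde O(Q)$ quantum and $\tilde O(\kappa^2d/Q)$ classical queries. Among algorithms that make fewer than a constant times $n$ queries, this whole curve is optimal up to logarithms, even for Gaussian targets. Without the central point, $\tilde O(n)$ more classical queries suffice.

The main tool is a quantum control variate. With $\tilde O(q)$ quantum queries, it draws a uniformly random minibatch of arbitrarily large size together with an estimate of that minibatch's error. The noise in the estimate is Gaussian, with variance per coordinate $q$ times smaller than the minibatch variance bound.

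## 1 Introduction

Bayesian posteriors and many models in statistical physics have densities of the form

$$\pi(x)\propto e^{-f(x)},\qquad f=\frac1n\sum_{i=1}^n f_i,\qquad x\in\mathbb R^d. \tag{1}$$

When $n$ is large, the cost of sampling is measured in evaluations of component gradients. A quantum computer can make these evaluations in superposition, through the oracle

$$O_{\nabla f}\,|x\rangle|i\rangle|y\rangle=|x\rangle|i\rangle|y\oplus\nabla f_i(x)\rangle. \tag{2}$$

The paper *Faster Sampling from Gibbs Distributions with Quantum Variance Reduction*, cited below as [QVR], obtains speedups by alternating two operations. It occasionally computes a full gradient, which a classical machine can do. In between, it estimates gradient differences by quantum mean estimation. Its parameters are chosen to balance the two costs.

That balance gives both kinds of query the same price, although coherent access to a data set is expected to cost far more than reading one record. We therefore count $C$ classical and $Q$ quantum queries separately, and ask which pairs $(C,Q)$ suffice. There are three reasons to doubt that a small $Q$ is of any use.

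1. The estimator in [QVR] has error proportional to the standard deviation of its input, so it can solve unstructured search. Search requires $C=\Omega(n)$ or $Q=\Omega(\sqrt n)$ (Rosmanis, 2022). No estimator with that guarantee admits a multiplicative trade-off.
2. Quantum mean estimation in Euclidean norm pays a factor $\sqrt d$, and gives no gain with fewer than $d$ queries (Cornelissen et al., 2022).
3. If $Q$ is smaller than the number of steps of the Markov chain, each quantum estimate must be reused many times. Its error then persists instead of averaging out.

For the first difficulty, we use the uniform bound that smoothness puts on every gradient difference. The quantum computer chooses a minibatch and estimates its error, and the classical computer then reads the minibatch. For the second, we make the remaining error Gaussian, so that it can replace noise the sampler would inject anyway. For the third, we arrange the estimates in a binary tree and inject noise whose correlations cancel those of the reused errors.

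**Table 1.** Query counts, omitting logarithmic factors. Here $S=\kappa\sqrt d+G/\sqrt\alpha$, where $\alpha$ is the log-Sobolev (LSI) constant and $G$ bounds the component gradients at a reference point. Our bounds are polylogarithmic in $1/\epsilon$.

| Algorithm | Assumptions | Metric | Classical | Quantum |
|---|---|---|---|---|
| Lee et al. (2021), Chen et al. (2026) | Strongly convex | TV | $n+\kappa\sqrt{nd}$ | $0$ |
| QCV-HMC [QVR] | Strongly convex | $W_2$ | $n$ | $Ld^{5/4}\kappa^{9/4}\epsilon^{-3/2}$ |
| QSVRG-LMC [QVR] | LSI | KL | $\kappa^2(n+dn^{1/3}/\epsilon)$ | $\kappa^2\sqrt d\,(n+dn^{1/3}/\epsilon)$ |
| Theorem 4.8(a), $1\le Q\le\kappa\sqrt d$ | LSI | KL | $n+\kappa^2d/Q$ | $Q$ |
| Theorem 4.8(b), $1\le Q\le S$ | LSI, reference point | KL | $S^2/Q$ | $Q$ |
| Lower bound, Theorem 4.11, $1\le Q\le C$ | Gaussian, reference point | TV | $\min\{n,S^2/Q\}$ | $Q$ |

Our results concern query complexity on a fault-tolerant computer. The number of qubits and of data-independent gates grows with the minibatch size. What we reduce is coherent access to the data.

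## 2 Related Work

Variance-reduced Hamiltonian and Langevin samplers were analyzed by Zou & Gu (2021) and Kinoshita & Suzuki (2022). The algorithms of [QVR], which also appear in Ozgul et al. (2025), accelerate them with the unbiased quantum estimator of Sidford & Zhang (2023). We build instead on the proximal sampler (Lee et al., 2021; Chen et al., 2022; Fan et al., 2023). Chen et al. (2026) implement it with $\tilde O(\kappa\sqrt d+\sigma^2/\alpha)$ classical stochastic gradients whose noise is light-tailed of size $\sigma$. This corresponds to the classical end of our curve, and we use their first-order rejection sampling.

Separate counts of classical and quantum queries have been studied for search, where there is no useful trade-off (Rosmanis, 2022), and for collision finding, where there is one (Brassard et al., 1998; Hamoudi et al., 2024). Low-depth amplitude estimation obeys a product law between depth and total query count (Giurgica-Tiron et al., 2022), but all of its queries are quantum. Ambainis et al. (2026) also prove tight bounds for hybrid query algorithms. We have not compared their statements with the scalar case of ours, and claim no priority over them for that case.

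Several of our techniques have earlier sources:

- Reading a mean from a phase goes back to Grover (1998). The multivariate Fourier readout is due to Jordan (2005) and Cornelissen et al. (2022). Gaussian windows are used, for example, by Chen et al. (2025).
- Truncating many weak queries to a few full ones is the idea of Cleve et al. (2009).
- Binary trees of noisy increments come from differential privacy (Dwork et al., 2010; Chan et al., 2011). Asi et al. (2021) use them for variance reduction.
- Chen et al. (2014) subtract the covariance of gradient noise from the injected noise.
- Our displacement bound is a discrete form of the forward–backward decomposition of Lyons & Zheng (1988).
- Our lower bound is in the spirit of the Bernstein inequality for polynomials with restricted zeros (Borwein & Erdélyi, 1994).

### 2.1 Preliminaries

**Notation.** We write $x_+=\max\{x,0\}$ and $\gamma=N(0,I_d)$. The map $\mathrm{clip}_A$ is projection onto $[-A,A]$. A bar over an indexed family denotes its average over $i\in[n]$. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters and the accuracy.

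**Queries.** A classical query returns $\nabla f_i(x)$ for a classical pair $(x,i)$. A quantum query is one use of (2), possibly controlled. The two kinds may be interleaved adaptively, and quantum memory persists between them. Operations that do not involve $f$ are free. As in [QVR], arithmetic on oracle outputs is treated as exact.

**Metrics.** We use total variation, $W_2$, KL divergence, relative Fisher information FI, and the Rényi divergence $\mathrm R_2(\nu\|\pi)=\log\mathbb E_\nu[d\nu/d\pi]$. The Donsker–Varadhan inequality gives

$$\mathrm{KL}(\mu\|\pi)\le2\,\mathrm{KL}(\mu\|\nu)+\mathrm R_2(\nu\|\pi). \tag{3}$$

Suppose that $\pi$ satisfies an LSI with constant $\alpha$, as $\gamma$ does with $\alpha=1$. Then $\operatorname{tr}\operatorname{Cov}\pi\le d/\alpha$. Moreover, for $1$-Lipschitz $F$ and $s\ge0$,

$$W_2^2(\mu,\pi)\le\frac2\alpha\mathrm{KL}(\mu\|\pi),\qquad \mathbb E_\pi(F-\mathbb E_\pi F-s)_+^2\le\frac2\alpha e^{-\alpha s^2/2}. \tag{4}$$

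These are Talagrand's inequality and the integrated Herbst bound (Otto & Villani, 2000; Bakry et al., 2014).

## 3 Background

### 3.1 The Proximal Sampler

For a step size $h$, let $\pi_y(x)\propto\exp(-f(x)-\|x-y\|^2/2h)$. The proximal sampler iterates

$$y_k\sim N(x_k,hI_d),\qquad x_{k+1}\sim\pi_{y_k}.$$

Let $\mathsf P$ be its transition kernel, and let $\mathbb P_\mu$ be the law of the path $(x_0,y_0,x_1,\dots,x_K)$ when $x_0\sim\mu$. Since this is a two-block Gibbs sampler, $\mathbb P_\pi$ is invariant under reversal of the path.

**Lemma 3.1** (Chen et al., 2022, Theorem 3)**.** *If $\pi$ satisfies an LSI with constant $\alpha$, then $\mathrm R_2(\mu\mathsf P^k\|\pi)\le(1+\alpha h)^{-k}\,\mathrm R_2(\mu\|\pi)$.*

The next lemma is a KL version of first-order rejection sampling (Chen et al., 2026). We prove it in Appendix A.1.

**Lemma 3.2** (Gaussian tilts)**.** *Let $\phi=\frac1n\sum_i\phi_i$, where $\phi_i\in C^1$ and $\|\nabla\phi_i(z)\|\le a+\beta\|z\|$ with $\beta\le1/10$. Put $\varsigma=a+\beta\sqrt d$ and $\nu\propto e^{-\phi}\gamma$. Then $\mathrm{KL}(\gamma\|\nu)\le5\varsigma^2$.*

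*If $\varsigma\le1/10$, there is a classical procedure $\mathtt{Tilt}(\phi)$ that evaluates $O(1)$ gradients $\nabla\phi_i$ in expectation. Its output law satisfies $\hat\nu\le e^2\gamma$ and $\mathrm{KL}(\hat\nu\|\nu)\le11e^{-1/(7\varsigma)}$.*

### 3.2 Hamiltonian Simulation and Polynomials

**Lemma 3.3** (Low & Chuang, 2019; Gilyén et al., 2019)**.** *Let $H$ be Hermitian, and let $U$ be a unitary with $(\langle0|\otimes I)U(|0\rangle\otimes I)=H/\Lambda$. There is a circuit with $O(\Lambda+\log(1/\delta))$ controlled calls to $U$ and $U^\dagger$ that maps every unit vector $|0\rangle|\psi\rangle$ to within $\delta$ of $|0\rangle e^{\mathrm iH}|\psi\rangle$. Its other gates do not depend on $H$.*

**Lemma 3.4** (Nayak & Wu, 1999, a case of Theorem 1.1)**.** *Let $\rho$ be even and $1\le\Delta\le\rho/4$. Suppose that a real polynomial maps $\{0,1\}^\rho$ into $[-\frac13,\frac43]$, is at most $\frac13$ at Hamming weight $\rho/2$, and is at least $\frac23$ at weight $\rho/2+\Delta$. Then its degree is $\Omega(\rho/\Delta)$.*

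## 4 Trading Quantum for Classical Gradient Queries

### 4.1 Mean Estimation via a Quantum Control Variate

Let $v_1,\dots,v_n\in\mathbb R^d$ have norm at most $B$. For a list $\mathcal B$ of indices, let $v_{\mathcal B}$ be the average of the listed vectors.

> **Algorithm 1** `QMB` (quantum-corrected minibatch)
>
> **Input:** an oracle for $(v_i)$, the bound $B$, and integers $q,m\ge1$.
>
> 1. Prepare a state proportional to $\sum_u e^{-\|u\|^2}|u\rangle$ on a fine grid in $\mathbb R^d$.
> 2. Repeat $q$ times. Controlled on $u$, use Lemma A.1 to approximately prepare
> $$n^{-m/2}\sum_{i_1,\dots,i_m}\exp\Big(\frac{\mathrm i}{B\sqrt m}\sum_{t=1}^m\langle u,v_{i_t}-\bar v\rangle\Big)|i_1,\dots,i_m\rangle.$$
> Measure the indices and append them to $\mathcal B$.
> 3. Measure the first register in the Fourier basis, and let $y$ be uniform in the observed grid cell.
>
> **Return** $\mathcal B$ and $E=By/(q\sqrt m)$.

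**Theorem 4.1** (Main Theorem for `QMB`)**.** *For $\delta\in(0,\frac12)$, Algorithm 1 can be implemented with $O(q\log(q/\delta))$ quantum queries, whatever the values of $m$, $n$ and $d$. Its output is within total variation $\delta$ of the law*

$$\mathcal B\sim\mathrm{Unif}([n]^{qm}),\qquad E\mid\mathcal B\sim N\Big(v_{\mathcal B}-\bar v,\ \frac{B^2}{q\,|\mathcal B|}I_d\Big).$$

Step 2 is cheap because each index register receives a phase of order $m^{-1/2}$, and so leaves the uniform superposition with probability $O(1/m)$. On almost every branch only a few registers have changed, and only those need the oracle.

After reading $\mathcal B$ classically, we form $v_{\mathcal B}-E$. The minibatch error cancels, and the result is Gaussian with mean $\bar v$. In one dimension, $C$ classical and $Q\le C$ quantum queries thus give error $\tilde O(B/\sqrt{CQ})$. In high dimension the Euclidean error need not shrink, but its distribution is now known. We use the theorem in the following form.

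**Lemma 4.2** (Gaussian mean estimation)**.** *For $t,b\ge1$ and $\delta\in(0,\frac12)$, there is a procedure $\mathtt{GaussMean}(v,B,t)$ whose output $Y$ satisfies*

$$W_2^2\big(\mathrm{Law}(Y),\,N(\bar v,(B/t)^2I_d)\big)\le\delta\,(B/t)^2.$$

*With $\lambda=\log(td/\delta)$, it makes $O(\lambda t/b)$ quantum queries and, in expectation, $O(\lambda^2bt)$ classical queries. It makes no quantum query if $t<b$.*

Both statements are proved in Appendix A.

### 4.2 Sampling under a Log-Sobolev Inequality

The first two assumptions are those of Theorem 4.9 in [QVR].

**Assumption 4.3** (Lipschitz component gradients)**.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4.4** (LSI)**.** For all $\mu$, $\mathrm{KL}(\mu\|\pi)\le\mathrm{FI}(\mu\|\pi)/(2\alpha)$. We write $\kappa=L/\alpha\ge1$.

The third is optional. It lets the sampler avoid full gradients entirely.

**Assumption 4.5** (Reference point)**.** We are given $x_\circ$ and $G$ with $\mathbb E_\pi\|x-x_\circ\|\le2\sqrt{d/\alpha}$ and $\max_i\|\nabla f_i(x_\circ)\|\le G$. We write $S=\kappa\sqrt d+G/\sqrt\alpha$.

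Fix $\epsilon\in(0,1)$ and a large universal constant $c_0$. Set

$$\ell=c_0\log\frac{2\kappa d}\epsilon,\qquad\delta=e^{-\ell},\qquad r=\ell\sqrt d,\qquad h=\frac1{100\,\ell rL}.$$

Let $K=2^{p-1}$ be the least power of two with $K\ge4\ell/(\alpha h)$.

For $1\le j<K$, let $w_j$ be the largest power of two dividing $j$, and put $w_0=K$. The estimate made at step $j$ is used during the interval $\mathcal I_j=[j,j+w_j)$. Define

$$s_j=(2phw_j)^{-1/2},\qquad\Sigma=\frac1{2p}\sum_{j=0}^{K-1}\frac{\mathbf 1_{\mathcal I_j}\mathbf 1_{\mathcal I_j}^\top}{w_j}\in\mathbb R^{K\times K}.$$

There are $p$ widths. Intervals of the same width are disjoint, so their terms add up to an orthogonal projection. Hence $\Sigma\preceq\frac12I_K$.

> **Algorithm 2** `QMB-Prox` (one epoch)
>
> **Input:** a point $x_0$ and a trade-off parameter $b\ge1$. Every call to `GaussMean` uses $b$ and $\delta$.
>
> 1. Draw $(\eta_0,\dots,\eta_{K-1})\sim N(0,(\frac12I_K-\Sigma)\otimes I_d)$.
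> 2. Obtain $Y_0$ in one of two ways.
>    - Version (a): compute $\nabla f(x_0)$ classically and draw $Y_0\sim N(\nabla f(x_0),s_0^2I_d)$.
>    - Version (b), under Assumption 4.5: put $t_0=8\ell^2S$ and $B_0=\max\{t_0s_0,\,G+L\|x_0-x_\circ\|\}$. Let $Y_0=\mathtt{GaussMean}((\nabla f_i(x_0))_i,B_0,t_0)$.
> 3. For $k=0,\dots,K-1$:
>    - If $k\ge1$, put $t_k=w_k$ and $B_k=\max\{t_ks_k,\,L\|x_k-x_{k-w_k}\|\}$. Let $Y_k=\mathtt{GaussMean}((\nabla f_i(x_k)-\nabla f_i(x_{k-w_k}))_i,B_k,t_k)$.
>    - Draw $\chi_k\sim N(0,\frac12I_d)$, and set $\hat x_k=x_k-h\sum_{j:k\in\mathcal I_j}Y_j+\sqrt h(\eta_k+\chi_k)$.
>    - Define $\phi_i(z)=f_i(\hat x_k+\sqrt hz)-\sqrt h\langle\nabla f_i(x_k),z\rangle$.
>    - If $\|\hat x_k-x_k\|\le6r\sqrt h$, let $z_k=\mathtt{Tilt}(\phi)$. Otherwise draw $z_k\sim\gamma$.
>    - Set $x_{k+1}=\hat x_k+\sqrt hz_k$.
>
> **Return** $x_K$.

On a typical path $B_j=t_js_j$, so the error of $Y_j$ is essentially $N(0,s_j^2I_d)$. These errors contribute the covariance $\Sigma$ across time, and $\eta+\chi$ completes it to the identity. On an unusually fast path the errors are larger. We charge the excess to the divergence from stationarity, which gives the following lemma.

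**Lemma 4.6** (`QMB-Prox` Path Lemma)**.** *Suppose that Assumptions 4.3 and 4.4 hold, and also Assumption 4.5 in version (b). Let $x_0\sim\mu$ with $H=\mathrm{KL}(\mu\|\pi)<\infty$, and put $y_k=\hat x_k+h\nabla f(x_k)$. Then the law $\mathbb Q$ of $(x_0,y_0,\dots,x_K)$ satisfies*

$$\mathrm{KL}(\mathbb Q\|\mathbb P_\mu)\le H/9+5K\delta.$$

**Theorem 4.7** (Convergence theorem for `QMB-Prox`)**.** *Under the same hypotheses, $\mathrm{KL}(\mathrm{Law}(x_K)\|\pi)\le H/2+\epsilon/4$.*

Repeating epochs gives the main result.

**Theorem 4.8** (Main Theorem for `QMB-Prox`)**.** *Suppose that Assumptions 4.3 and 4.4 hold. One can output a sample whose law $\hat\mu$ satisfies*

$$\max\Big\{\mathrm{KL}(\hat\mu\|\pi),\ \mathrm{TV}(\hat\mu,\pi)^2,\ \tfrac\alpha2W_2^2(\hat\mu,\pi)\Big\}\le\epsilon$$

*at the following expected costs.*

*(a) Given a sample from $\mu_0$ and a bound $H_0\ge\max\{1,\mathrm{KL}(\mu_0\|\pi)\}$, for any $1\le Q\le\kappa\sqrt d$: $\tilde O(Q)$ quantum and $\tilde O(n+\kappa^2d/Q)$ classical queries. The dependence on $H_0$ is logarithmic.*

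*(b) Under Assumption 4.5, for any $1\le Q\le S$: $\tilde O(Q)$ quantum and $\tilde O(S^2/Q)$ classical queries.*

The proofs are in Appendix B. Up to logarithms, every point of curve (a) is at or below QSVRG-LMC in both columns of Table 1. If $\kappa\sqrt d\le n\le\kappa^2d$, then polylogarithmically many classical passes over the data and $\tilde O(\kappa^2d/n)$ quantum queries suffice. For example, when $\kappa\sqrt d=n^{2/3}$, about $n^{1/3}$ quantum queries reduce the classical bound in Table 1 from $n^{7/6}$ to $n$.

**Remark 4.9.** Suppose that $x_\circ$ meets the distance condition of Assumption 4.5 and that $\nabla f(x_\circ)$ is known. This is the control-variate setting of QCV-HMC. Replace $f_i$ by $f_i-\langle\nabla f_i(x_\circ)-\nabla f(x_\circ),\cdot\rangle$, which leaves $f$ unchanged. Since $\mathbb E_\pi\nabla f=0$, we may take $G=\|\nabla f(x_\circ)\|\le2L\sqrt{d/\alpha}$, so $S\le3\kappa\sqrt d$. For $\alpha$-strongly convex $f$, every point within $\sqrt{d/\alpha}$ of the minimizer meets the distance condition.

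### 4.3 A Matching Lower Bound under Strong Convexity

We first bound the cost of approximate counting with both kinds of query.

**Lemma 4.10** (Hybrid counting)**.** *Let $n_0=\lfloor n/2\rfloor$ and $1\le\Delta\le n-n_0$. Suppose that an algorithm makes at most $C$ classical and $Q$ quantum queries to $z\in\{0,1\}^n$, and distinguishes $|z|=n_0$ from $|z|=n_0+\Delta$ with error at most $\frac14$. Then*

$$C+Q+1=\Omega(n)\quad\text{or}\quad(Q+1)(C+Q+1)=\Omega(n^2/\Delta^2).$$

Near weight $n/2$, the classical answers multiply the acceptance probability by a factor that is nearly Gaussian in the weight. On a suitable window, this factor raises the effective degree by only $O(Q+1)$, and Lemma 3.4 applies there.

**Theorem 4.11** (Main Lower Bound)**.** *Let $\kappa\ge2$, $G\ge0$ and $n,d\ge1$. Suppose that an algorithm samples to total variation $1/100$ on every instance satisfying Assumptions 4.3–4.5, with at most $C$ classical and $Q$ quantum queries in expectation. Then*

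$$C+Q+1=\Omega(n)\quad\text{or}\quad(Q+1)(C+Q+1)=\Omega(S^2).$$

*This holds even if every $f_i$ is quadratic and $f$ is $\alpha$-strongly convex.*

The proofs are in Appendix C. Together with Theorem 4.8(b), they show that for $1\le Q\le C\le cn$, with $c$ a small constant, the optimal trade-off is

$$C\cdot Q=\tilde\Theta\big(\kappa^2d+G^2/\alpha\big).$$

The case $G=0$ gives the lower bound for the setting of Remark 4.9.

**Remark 4.12.** The lower bound says nothing once $C$ is of order $n$, so we do not claim that Theorem 4.8(a) is optimal in that range. The hard instances for the term $\kappa^2d$ have nonconvex components, as the assumptions of [QVR] allow. Convex components may permit a better dependence on $\kappa$.

## References

[QVR] Anonymous. Faster sampling from Gibbs distributions with quantum variance reduction. Manuscript under review.

A. Ambainis, A. Gilyén, M. Kokainis. Tight bounds for hybrid quantum-classical query algorithms. arXiv:2610.06803, 2026.

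H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*, 2021.

D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.

P. Borwein, T. Erdélyi. Sharp Markov–Bernstein type inequalities for classes of polynomials with restricted zeros. *Constr. Approx.*, 1994.

G. Brassard, P. Høyer, A. Tapp. Quantum cryptanalysis of hash and claw-free functions. *LATIN*, 1998.

T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

T. Chen, E. Fox, C. Guestrin. Stochastic gradient Hamiltonian Monte Carlo. *ICML*, 2014.

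Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

Y. Chen, A. Gilyén, R. de Wolf. A quantum speed-up for approximating the top eigenvectors of a matrix. *SODA*, 2025.

R. Cleve, D. Gottesman, M. Mosca, R. Somma, D. Yonge-Mallo. Efficient discrete-time simulations of continuous-time quantum query algorithms. *STOC*, 2009.

A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.

C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

T. van Erven, P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.

J. Fan, B. Yuan, Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. *COLT*, 2023.

A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.

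T. Giurgica-Tiron, I. Kerenidis, F. Labib, A. Prakash, W. Zeng. Low depth algorithms for quantum amplitude estimation. *Quantum*, 2022.

L. Grover. A framework for fast quantum mechanical algorithms. *STOC*, 1998.

Y. Hamoudi, Q. Liu, M. Sinha. The NISQ complexity of collision finding. *EUROCRYPT*, 2024.

S. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*, 2005.

Y. Kinoshita, T. Suzuki. Improved convergence rate of stochastic gradient Langevin dynamics with variance reduction and its application to optimization. *NeurIPS*, 2022.

Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

G. H. Low, I. Chuang. Hamiltonian simulation by qubitization. *Quantum*, 2019.

T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.

A. Nayak, F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.

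F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

G. Ozgul, X. Li, M. Mahdavi, C. Wang. Quantum speedups for sampling and non-convex optimization with stochastic oracles. arXiv:2504.03626, 2025.

A. Rosmanis. Hybrid quantum-classical search algorithms. arXiv:2202.11443, 2022.

A. Sidford, C. Zhang. Quantum speedups for stochastic optimization. *NeurIPS*, 2023.

D. Zou, Q. Gu. On the convergence of Hamiltonian Monte Carlo with stochastic gradients. *ICML*, 2021.

## A Proofs for Mean Estimation

In this appendix only, $\pi$ denotes the number $3.14\ldots$

### A.1 Proof of Lemma 3.2

Draw independently $Z,Z'\sim\gamma$, a uniform $i\in[n]$, and a uniform $\vartheta\in[0,\pi/2]$. Set

$$Z_\vartheta=Z\cos\vartheta+Z'\sin\vartheta,\qquad W=\tfrac\pi2\langle\nabla\phi_i(Z_\vartheta),\partial_\vartheta Z_\vartheta\rangle.$$

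Then $\mathbb E[W\mid Z,Z']=\Phi$, where $\Phi=\phi(Z')-\phi(Z)$. For fixed $\vartheta$, the vectors $Z_\vartheta$ and $\partial_\vartheta Z_\vartheta$ are independent standard Gaussians. Therefore, whenever $|s|\beta\le1/\pi$,

$$\mathbb Ee^{s\Phi}\le\mathbb Ee^{sW}\le\mathbb E\exp\Big(\frac{\pi^2s^2}{4}(a^2+\beta^2\|Z\|^2)\Big)\le e^{5s^2\varsigma^2}. \tag{5}$$

Jensen's inequality now gives $\mathrm{KL}(\gamma\|\nu)=\mathbb E\phi(Z')+\log\mathbb Ee^{-\phi(Z)}\le\log\mathbb Ee^\Phi\le5\varsigma^2$.

The procedure `Tilt` draws $Z,Z'$ and $J\sim\mathrm{Poisson}(2)$. It then draws $J$ copies $W_1,\dots,W_J$ of $W$, independent given $Z,Z'$. It returns $Z$ with probability $\prod_{j\le J}\frac12(1+\mathrm{clip}_1W_j)$, and otherwise starts again.

Let $w=\mathbb E[\mathrm{clip}_1W\mid Z,Z']$. The acceptance probability given $Z,Z'$ is $e^{w-1}\ge e^{-2}$, so the expected cost is $O(1)$. The accepted pair has density $e^w/\mathbb Ee^w\le e^2$ with respect to $\gamma\otimes\gamma$.

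Take $s=1/(\pi\varsigma)\ge3$. By (5), $\mathbb Ee^{s|W|}\le4$. Using $x_+^2\le2s^{-2}e^{sx}$, we get

$$\|w-\Phi\|_{L^2}^2\le\mathbb E(|W|-1)_+^2\le e^{-s}.$$

The density $e^\Phi/\mathbb Ee^\Phi$ has first marginal $\nu$. By data processing and the inequality $e^\Phi-e^w\le e^\Phi|\Phi-w|$,

$$\mathrm{KL}(\hat\nu\|\nu)\le e^2\,\mathbb E|w-\Phi|+\log\frac{\mathbb Ee^\Phi}{\mathbb Ee^w}\le\big(e^2+e\|e^\Phi\|_{L^2}\big)e^{-s/2}.$$

Finally, (5) gives $\|e^\Phi\|_{L^2}\le e^{1/10}$, so the right side is at most $11e^{-1/(7\varsigma)}$. ∎

### A.2 Proof of QMB

For $a\in\mathbb R^n$, let $X_a$ be the diagonal operator on $(\mathbb C^n)^{\otimes m}$ with entries $m^{-1/2}\sum_{t=1}^m(a_{i_t}-\bar a)$. Let $|\Omega\rangle$ be the uniform superposition on $[n]^m$.

**Lemma A.1** (Minibatch error as a phase)**.** *Let $A\ge1$, and let $k\ge22A^2$ be an integer. There is a circuit that, for every $a\in[-A,A]^n$, makes $O(k)$ quantum queries to $a$ and maps $|0\rangle|\Omega\rangle$ to within $4\cdot2^{-k}$ of $|0\rangle e^{\mathrm iX_a}|\Omega\rangle$.*

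The approximation includes the global phase, so $a$ may depend on a control register in superposition.

*Proof.* Let $D=\mathrm{diag}(a)-\bar aI$, and let $P$ project onto the uniform vector of $\mathbb C^n$. A subscript $t$ denotes action on the $t$-th register, so $X_a=m^{-1/2}\sum_tD_t$. Let $\Pi$ project onto the eigenspaces of $\mathcal N=\sum_tP_t^\perp$ with eigenvalue at most $k$. Put $H=\Pi X_a\Pi$.

*Truncation.* We have $\mathcal N|\Omega\rangle=0$, and each $D_t$ changes $\mathcal N$ by at most one. Hence $H^j|\Omega\rangle=X_a^j|\Omega\rangle$ for all $j\le k$. For real $x$, the function $e^{\mathrm ix}$ differs from its first $k$ Taylor terms by at most $|x|^k/k!$. Applying this to both operators gives

$$\|(e^{\mathrm iH}-e^{\mathrm iX_a})|\Omega\rangle\|\le2\|X_a^k|\Omega\rangle\|/k!.$$

For uniform indices, Hoeffding's inequality gives $\Pr(|X_a|>x)\le2e^{-x^2/(2A^2)}$. Thus $\|X_a^k|\Omega\rangle\|^2=\mathbb EX_a^{2k}\le2\,k!\,(2A^2)^k$. The truncation error is therefore at most

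$$2\sqrt2\,(2eA^2/k)^{k/2}\le3\cdot2^{-k}.$$

*Implementation.* Since $PDP=0$, we have $D=P^\perp D+PDP^\perp$. Define

$$V=\frac1{\sqrt m}\sum_t|t\rangle\otimes\Pi,\qquad V'=\frac1{\sqrt m}\sum_t|t\rangle\otimes P_t\Pi,\qquad R=\frac1{\sqrt k}\sum_t|t\rangle\otimes P_t^\perp\Pi.$$

These maps do not depend on $a$. All three are contractions, the last because $R^\dagger R=\mathcal N\Pi/k$. With $\mathcal D=\sum_t|t\rangle\langle t|\otimes D_t$,

$$H=\sqrt k\,\big(R^\dagger\mathcal DV+V'^\dagger\mathcal DR\big). \tag{6}$$

The operator $D/(2A)$ is a block of a unitary that makes four queries. On input $|i\rangle$, prepare a uniform index $j$, compute $a_i$ and $a_j$, and rotate an ancilla to amplitude $(a_i-a_j)/(2A)$. Then undo the computation and the preparation of $j$. Controlled swaps give $\mathcal D/(2A)$ at the same cost.

Each of $V,V',R$ is a block of a query-free unitary. Multiplying blocks and averaging the two terms of (6) therefore realizes $H/(4A\sqrt k)$ with $O(1)$ queries. Since $4A\sqrt k\le k$, Lemma 3.3 implements $e^{\mathrm iH}$ to error $2^{-k}$ with $O(k)$ queries. ∎

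**Proof of Theorem 4.1.** Scale so that $B=1$. For a large odd $M$, let $\tau=\sqrt{2\pi/M}$ and $\Gamma=\{\tau j:j\in\mathbb Z,\ |j|<M/2\}$. Step 1 uses the grid $\Gamma^d$.

Under the squared amplitudes, the coordinates of $u$ are independent, symmetric and sub-Gaussian with a universal constant. Hence each $\langle u,v_i\rangle$ is sub-Gaussian with a universal constant, in any dimension.

In each round, apply Lemma A.1 to $a_i(u)=\mathrm{clip}_A\langle u,v_i\rangle$. The operator $X_a$ is linear in $a$, and $\|X_a|\Omega\rangle\|^2=\mathrm{Var}_i(a_i)$. So clipping changes the state of one round by a vector of squared norm at most

$$\max_i\mathbb E_u(|\langle u,v_i\rangle|-A)_+^2=O(e^{-cA^2}),$$

where $c>0$ is universal.

Defer all measurements to the end. The ideal rounds preserve the distribution of $u$, so the errors of the $q$ rounds add. Taking $A^2$ and $k$ of order $\log(q/\delta)$ makes the total error at most $\delta/2$, with $O(q\log(q/\delta))$ queries.

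The ideal state after all rounds is proportional to

$$\sum_{\mathcal B\in[n]^{qm}}\sum_{u\in\Gamma^d}e^{-\|u\|^2+\mathrm i\langle u,\theta_{\mathcal B}\rangle}|u\rangle|\mathcal B\rangle,\qquad\theta_{\mathcal B}=q\sqrt m\,(v_{\mathcal B}-\bar v).$$

Thus $\mathcal B$ is uniform, and given $\mathcal B$ the first register is a product over coordinates.

Consider a coordinate with phase parameter $\theta$, so $|\theta|\le2q\sqrt m$. Apply the Fourier transform $|u\rangle\mapsto M^{-1/2}\sum_{y\in\Gamma}e^{-\mathrm iuy}|y\rangle$. Poisson summation gives

$$\tau\sum_{u\in\tau\mathbb Z}e^{-u^2+\mathrm iu(\theta-y)}=\sqrt\pi\sum_{l\in\mathbb Z}e^{-(y-\theta+lM\tau)^2/4}.$$

Once $M\tau\ge8q\sqrt m$, the terms with $l\ne0$ and those with $u\notin\Gamma$ contribute $e^{-\Omega(M)}$. So the outcome is, up to error $e^{-\Omega(M)}$, distributed on $\Gamma$ in proportion to $e^{-(y-\theta)^2/2}$. After spreading it uniformly over its cell, it is within total variation $O(\tau)$ of $N(\theta,1)$.

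Choose $M$ so large that the error over all $d$ coordinates is at most $\delta/2$. This choice does not affect the query count. Dividing $y$ by $q\sqrt m$ gives the stated law. ∎

### A.3 Proof of Lemma 4.2

Scale so that $B=t$. We first approximate $N(\bar v,I_d)$ to total variation $\delta'$.

If $t\ge b$, run `QMB` with $q=\lceil t/b\rceil$ and $m=\lceil b^2\rceil$. Read the $qm\le4bt$ listed vectors and form $v_{\mathcal B}-E$. Its ideal law is Gaussian with mean $\bar v$ and variance $t^2/(q^2m)\le1$ per coordinate.

If $t<b$, apply `Tilt` to $\phi_i(z)=-\varsigma\langle v_i,z\rangle/t$, for which $\nu=N(\varsigma\bar v/t,I_d)$. Average $\lceil t^2/\varsigma^2\rceil$ independent outputs and multiply by $t/\varsigma$. The ideal law is again Gaussian with mean $\bar v$ and variance at most one. By Lemma 3.2 and Pinsker's inequality, $1/\varsigma=O(\log(t/\delta'))$ gives error $\delta'$. The expected cost is $O(t^2/\varsigma^2)=O(bt/\varsigma^2)$.

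In both cases, add independent Gaussian noise to bring the variance to one. Then project onto the centered ball of radius $\varrho=t+\sqrt d+s$, and call the result $Y$. A maximal coupling with $\bar v+Z$, where $Z\sim\gamma$, together with (4) gives

$$\mathbb E\|Y-\bar v-Z\|^2\le8\varrho^2\delta'+4e^{-s^2/2}.$$

Take $s^2=2\log(8/\delta)$ and $\delta'=\delta/(16\varrho^2)$. ∎

## B Proofs for the LSI Case

Put $\beta=hL=1/(100\ell r)$. We have $K\le800\kappa\sqrt d\,\ell^3$. For $c_0$ large enough, the parameters satisfy

$$\ell\ge120,\qquad p\le\ell,\qquad(10K+d)\delta\le\epsilon/4,\qquad\mathbb E_\gamma(\|Z\|-r)_+^2\le\delta, \tag{7}$$

where the last bound uses (4). Substituting the definitions, and using $hK\le8\ell/\alpha$, also gives

$$t_js_j\ge2rL\sqrt{hw_j}\quad(j\ge1),\qquad t_0s_0\ge G+2rL/\sqrt\alpha. \tag{8}$$

We start with a bound on displacements that holds for any law on paths.

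**Lemma B.1.** *Let $\mathbb Q$ be a law on paths, and put $\mathcal K=\mathrm{KL}(\mathbb Q\|\mathbb P_\pi)$. For any family of disjoint integer intervals $[a,a+w)\subseteq[0,K)$ of common length $w$,*

$$\sum_a\mathbb E_{\mathbb Q}\Big(\frac{\|x_{a+w}-x_a\|}{\sqrt{hw}}-2r\Big)_+^2\le16\mathcal K+8K\delta.$$

*Proof.* The normalized displacement is $U_a-U_a'$, where

$$U_a=\frac1{\sqrt{hw}}\sum_{k=a}^{a+w-1}(y_k-x_k),\qquad U_a'=\frac1{\sqrt{hw}}\sum_{k=a}^{a+w-1}(y_k-x_{k+1}).$$

Under $\mathbb P_\pi$, the $U_a$ are independent standard Gaussians. By reversal of the path, the same holds for the $U_a'$.

By data processing and (4), the $\mathbb Q$-law of $(U_a)_a$ is within squared $W_2$ distance $2\mathcal K$ of a standard Gaussian. With (7), this gives $\sum_a\mathbb E_{\mathbb Q}(\|U_a\|-r)_+^2\le4\mathcal K+2K\delta$, and likewise for $U'$. Conclude with

$$(\|U-U'\|-2r)_+^2\le2(\|U\|-r)_+^2+2(\|U'\|-r)_+^2.\qquad∎$$

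### B.1 Proof of QMB-Prox

**Proof of Lemma 4.6.** Write $\mathcal E=\mathrm{KL}(\mathbb Q\|\mathbb P_\mu)$, so that $\mathcal K=\mathrm{KL}(\mathbb Q\|\mathbb P_\pi)=H+\mathcal E$.

*Step 1: separating the Gaussian noise.* Let $\bar v_j$ be the mean that $Y_j$ estimates, and put $\theta_j=B_j/(t_js_j)-1\ge0$. By Lemma 4.2, we may enlarge the probability space so that

$$Y_j=\bar v_j+s_j(1+\theta_j)(Z_j+\xi_j).$$

Here, conditionally on everything drawn earlier, $Z_j\sim\gamma$ and $\mathbb E\|\xi_j\|^2\le\delta$. Write this as $Y_j=\bar v_j+s_j(Z_j+e_j)$. Then $e_j=\theta_jZ_j+(1+\theta_j)\xi_j$, so

$$\mathbb E\|e_j\|^2\le3d\,\mathbb E\theta_j^2+4\delta. \tag{9}$$

In version (a), take $\theta_0=0$ and $e_0=0$.

The indices $j$ with $k\in\mathcal I_j$ are $k,\ k-w_k,\dots,0$, obtained by clearing the binary ones of $k$ from the lowest upward. The corresponding means telescope to $\nabla f(x_k)$. Consequently,

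$$\frac{y_k-x_k}{\sqrt h}=\eta_k+\tilde\chi_k-\sum_{j:k\in\mathcal I_j}\frac{Z_j}{\sqrt{2pw_j}}, \tag{10}$$

where

$$\tilde\chi_k=\chi_k-\tilde e_k,\qquad\tilde e_k=\sum_{j:k\in\mathcal I_j}\frac{e_j}{\sqrt{2pw_j}}.$$

Each sum has at most $p$ terms, and $e_j$ occurs for $w_j$ values of $k$. Cauchy–Schwarz gives $\sum_k\|\tilde e_k\|^2\le\frac12\sum_j\|e_j\|^2$.

*Step 2: the chain rule.* Completing the square shows that $z\mapsto\hat x_k+\sqrt hz$ maps the law proportional to $e^{-\phi}\gamma$ to $\pi_{y_k}$. Let $\varepsilon_k$ be the KL divergence of the conditional law of $x_{k+1}$ from $\pi_{y_k}$.

Consider the record $(x_0,\eta,(Z_k,\tilde\chi_k,x_{k+1})_{k<K})$, which determines the path through (10). Define a reference law for this record. It keeps the law of $(x_0,\eta)$, and at each step draws fresh $Z_k\sim\gamma$ and $\tilde\chi_k\sim N(0,\frac12I_d)$, followed by $x_{k+1}\sim\pi_{y_k}$.

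Under the reference law, all the Gaussian variables can be drawn in advance, independently of $x_0$. The right sides of (10) are then jointly Gaussian and centered, with covariance

$$\big((\tfrac12I_K-\Sigma)+\tfrac12I_K+\Sigma\big)\otimes I_d=I_{Kd}.$$

So the reference path has law $\mathbb P_\mu$.

Under the true law, given everything drawn earlier, $Z_k\sim\gamma$ and $\tilde\chi_k\sim N(-\tilde e_k,\frac12I_d)$. By convexity, conditioning only on the earlier part of the record cannot increase the expected conditional divergences. The chain rule and data processing therefore give

$$\mathcal E\le\frac12\sum_j\mathbb E\|e_j\|^2+\sum_k\mathbb E\varepsilon_k. \tag{11}$$

*Step 3: the estimation errors.* Let $D_j=\|x_j-x_{j-w_j}\|/\sqrt{hw_j}$ for $j\ge1$. In version (b), let $D_0=\sqrt\alpha\,\|x_0-x_\circ\|$. By (8), $\theta_j\le(D_j-2r)_+/(2r)$.

For each of the $p-1$ widths below $K$, the intervals $[j-w_j,j)$ are disjoint, so Lemma B.1 applies. For the root, Assumption 4.5 and (4) give $\mathbb E_\pi(D_0-2r)_+^2\le\delta$, and hence $\mathbb E_\mu(D_0-2r)_+^2\le4H+2\delta$. Summing over widths,

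$$\sum_j\mathbb E\theta_j^2\le\frac{p\,(4\mathcal K+2K\delta)}{r^2}.$$

By (7), $6dp/r^2\le1/20$. With (9), this gives

$$\frac12\sum_j\mathbb E\|e_j\|^2\le\frac{\mathcal K}{20}+2.1K\delta. \tag{12}$$

*Step 4: the proximal steps.* Put $a_k=\|\hat x_k-x_k\|/\sqrt h$. Smoothness gives $\|\nabla\phi_i(z)\|\le\beta(a_k+\|z\|)$, so Lemma 3.2 applies with $\varsigma\le\beta(a_k+r)$.

- If $a_k\le6r$, then $\varsigma\le7/(100\ell)$ and $\varepsilon_k\le11e^{-2\ell}\le\delta$.
- If $a_k>6r$, then $a_k+r\le\frac73(a_k-3r)$ and $\varepsilon_k\le28\beta^2(a_k-3r)^2$.

We have $a_k\le\|x_{k+1}-x_k\|/\sqrt h+\|z_k\|$, and the conditional law of $z_k$ is at most $e^2\gamma$. Lemma B.1 with $w=1$ gives

$$\sum_k\mathbb E(a_k-3r)_+^2\le2(16\mathcal K+8K\delta)+2e^2K\delta\le32(\mathcal K+K\delta).$$

Since $28\cdot32\,\beta^2\le1/20$,

$$\sum_k\mathbb E\varepsilon_k\le\frac{\mathcal K}{20}+1.1K\delta. \tag{13}$$

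*Step 5: conclusion.* By (4), $x_0$ has a finite second moment. Induction on $k$ shows that $Y_k$, $\hat x_k$ and $x_{k+1}$ do too. Hence the right side of (11) is finite. Combining (11)–(13) gives

$$\mathcal E\le\frac{H+\mathcal E}{10}+4K\delta,$$

and rearranging proves the lemma. ∎

**Proof of Theorem 4.7.** Rényi divergence obeys data processing and is convex in its second argument (van Erven & Harremoës, 2014). Therefore

$$\mathrm R_2(\mathsf P(x,\cdot)\|\pi)\le\mathrm R_2\big(N(x,hI_d)\,\|\,\pi*N(0,hI_d)\big)\le\frac1h\,\mathbb E_{X\sim\pi}\|x-X\|^2.$$

By (4) and the covariance bound, the average of the right side over $x\sim\mu$ is at most $4(H+d)/(\alpha h)$. Our parameters satisfy $(1+\alpha h)^{1-K}\le2\delta^2$ and $8/(\alpha h)\le K\le1/\delta$. Lemma 3.1 then gives

$$\mathbb E_{x\sim\mu}\,\mathrm R_2(\mathsf P^K(x,\cdot)\|\pi)\le\delta(H+d).$$

Apply (3) conditionally on $x_0$, with $\nu=\mathsf P^K(x_0,\cdot)$, and use convexity of KL. With Lemma 4.6 and (7),

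$$\mathrm{KL}(\mathrm{Law}(x_K)\|\pi)\le2\mathcal E+\delta(H+d)\le\big(\tfrac29+\delta\big)H+(10K+d)\delta\le\frac H2+\frac\epsilon4.\qquad∎$$

**Proof of Theorem 4.8.** In case (b), start from $\mu_0=N(x_\circ,I_d/L)$. Then $\|\nabla\log(\mu_0/\pi)(x)\|\le G+2L\|x-x_\circ\|$. The LSI gives $\mathrm{KL}(\mu_0\|\pi)\le G^2/\alpha+4\kappa d$, so we may take $H_0=4S^2$.

In both cases, run $\lceil\log_2(2H_0/\epsilon)\rceil$ epochs. By Theorem 4.7, the final KL divergence is at most $\epsilon$. Pinsker's inequality and (4) give the other two metrics.

In one epoch, the calls to `Tilt` make $O(K)$ classical queries in expectation. The calls to `GaussMean` with $j\ge1$ have

$$\sum_{j\ge1}t_j=\sum_{j\ge1}w_j\le pK=\tilde O(\kappa\sqrt d).$$

By Lemma 4.2, they make $\tilde O(b\kappa\sqrt d)$ classical and $\tilde O(\kappa\sqrt d/b)$ quantum queries. In version (a), the root costs $n$ classical queries. In version (b), it costs $\tilde O(bS)$ classical and $\tilde O(S/b)$ quantum queries. Take $b=\kappa\sqrt d/Q$ in case (a), and $b=S/Q$ in case (b). ∎

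## C Proofs for the Lower Bound

### C.1 Proof of Lemma 4.10

Put $k=Q+1$ and $T=C+k$. We may assume $T\le n/32$, since otherwise the first alternative holds. Enforce the query limits with counters. By adding reads at the end, assume that the algorithm always reads exactly $T$ distinct bits classically. Say that it accepts when it answers $n_0+\Delta$.

*Step 1: the acceptance probability.* Fix a transcript $\tau$, consisting of the positions read and the answers, and let $a$ be its number of ones. If we supply these answers regardless of the input, what remains is a $Q$-query quantum algorithm. By Beals et al. (2001), the probability of producing $\tau$ and accepting is therefore the indicator that $z$ agrees with $\tau$, times a polynomial of degree at most $2Q$.

Average over inputs of weight $w$, where $T\le w\le n-T$. Symmetrizing over the unread bits shows that this probability is

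$$F_\tau(w)=g_\tau(w)\,q_\tau(w),\qquad g_\tau(w)=\frac{(w)_a\,(n-w)_{T-a}}{(n)_T},\qquad\deg q_\tau\le2Q,$$

where $(x)_a$ is the falling factorial. At these integers $F_\tau\ge0$, and $F=\sum_\tau F_\tau\le1$ is the average acceptance probability. We now regard all these functions as polynomials in a complex variable $\zeta$.

*Step 2: growth on a disc.* Let $\rho=2k\lfloor n/(32\sqrt{kT})\rfloor$. Since $k\le T\le n/32$, the floor is at least one, and

$$\frac n{32}\sqrt{k/T}\le\rho\le\frac n{16}\sqrt{k/T}. \tag{14}$$

The $T$ roots of $g_\tau$ are real and at distance at least $n/4$ from $n_0$. Apply $|\log(1+x)-x|\le|x|^2$, valid for $|x|\le\frac12$, to each linear factor. For $|\zeta-n_0|\le2\rho$, this gives

$$g_\tau(\zeta)=g_\tau(n_0)\exp\big(\lambda_\tau(\zeta-n_0)+R_\tau(\zeta)\big),\qquad|R_\tau(\zeta)|\le T(8\rho/n)^2\le k/4,$$

with $\lambda_\tau$ real.

Suppose that $\lambda_\tau\ge0$, and take the integer nodes $\zeta_j=n_0+\rho+j\rho/(2k)$ for $0\le j\le2k$. They lie in $[T,n-T]$. For $|\zeta-n_0|\le\rho$, we have $|g_\tau(\zeta)|\le e^{k/2}g_\tau(\zeta_j)$ for every $j$. At such a point $\zeta$, the $j$-th Lagrange basis polynomial of the nodes has modulus at most

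$$\frac{(3\rho)^{2k}}{(\rho/2k)^{2k}\,j!\,(2k-j)!}\le(6e)^{2k}.$$

Interpolating $q_\tau$ therefore gives $|F_\tau(\zeta)|\le e^{7k}\sum_jF_\tau(\zeta_j)$. If $\lambda_\tau<0$, the same bound holds with the nodes reflected about $n_0$.

Neither set of nodes depends on $\tau$. Summing over transcripts,

$$|F(\zeta)|\le(4k+2)e^{7k}\le e^{9k}\qquad\text{for }|\zeta-n_0|\le\rho.$$

*Step 3: reduction of the degree.* Let $\tilde F$ be the Taylor polynomial of $F$ at $n_0$ of degree $20k$. By Cauchy's estimates, $|F-\tilde F|\le e^{9k}2^{-20k}<0.01$ for $|\zeta-n_0|\le\rho/2$.

If $\Delta\le\rho/4$, apply Lemma 3.4 to the polynomial $X\mapsto\tilde F(n_0-\rho/2+|X|)$ on $\{0,1\}^\rho$. This gives $k=\Omega(\rho/\Delta)$. If $\Delta>\rho/4$, the same bound holds because $k\ge1$. By (14), $kT=\Omega(n^2/\Delta^2)$. ∎

### C.2 Proof of Theorem 4.11

Let $\sigma=\max\{(\kappa-1)\sqrt d,\ G/\sqrt\alpha\}$, so that $\sigma\ge S/4$. We may assume $\sigma\ge2$, since otherwise the claim is trivial. Put $\Delta=\lceil n/\sigma\rceil$. For $z\in\{0,1\}^n$, define

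$$u_i=\frac{nz_i-n_0}\Delta.$$

Then $|u_i|\le\sigma$. The mean $\bar u$ is $0$ at weight $n_0$ and $1$ at weight $n_0+\Delta$.

If $\sigma=(\kappa-1)\sqrt d$, use the components

$$f_i(x)=\frac\alpha2\Big(1+\frac{u_i}{\sqrt d}\Big)\|x\|^2.$$

Otherwise use

$$f_i(x)=\frac\alpha2\|x\|^2-\sqrt\alpha\,u_ix_1.$$

At both weights, each family has $L$-Lipschitz component gradients and an $\alpha$-strongly convex average. Each satisfies Assumption 4.5 with $x_\circ=0$. A gradient query of either kind is simulated by at most two queries of the same kind to $z$.

In the first family, the two targets are centered Gaussians with variance ratio $\omega=1+d^{-1/2}$. Their Bhattacharyya coefficient is

$$\Big(1-\Big(\frac{\omega-1}{\omega+1}\Big)^2\Big)^{d/4}\le e^{-1/36}.$$

In the second family the coefficient is $e^{-1/8}$. In both, the two targets are at total variation distance at least $1-e^{-1/36}>1/40$.

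Fix an event on which the two targets differ by more than $1/40$. The sampler's probability of this event is within $1/100$ of the target's, which leaves a gap of at least $1/200$ between the two weights. A constant number of independent runs therefore distinguishes the weights with error at most $1/8$.

Stop this test if either query count exceeds sixteen times the bound on its expectation. By Markov's inequality, this adds at most $1/8$ to the error. The resulting test makes $O(C)$ classical and $O(Q)$ quantum queries, so Lemma 4.10 applies.

Finally, $n/\Delta\ge\frac12\min\{n,\sigma\}$. If $\sigma\le n$, the lemma gives the stated alternatives. If $\sigma>n$, either conclusion of the lemma implies $C+Q+1=\Omega(n)$. ∎
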